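# Skating System Under Pressure: Unweighted Manipulation Is NP-Complete for Almost All Minority Coalition Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

*Skating System Single* (SkS) is the refinement of Bucklin voting that decides the individual dances in ballroom finals. Horn, Nüsken, Rothe, and Seeger showed that constructive manipulation of SkS by a weighted coalition is NP-complete for four candidates, and they left the unweighted problem open. We show that no weights are needed when the number of candidates is unbounded. With $n$ sincere voters and $k$ manipulators, the unweighted problem is NP-complete for every fixed $k\ge2$. More generally, it is NP-complete for $k=f(n)$ whenever $f$ is polynomial-time computable and $2\le f(n)\le n-9$ for all large $n$. It is in P for $k\le1$ and for $k\ge n-1$. This separates SkS from Bucklin voting, where unweighted manipulation is in P for all $k$. We also approximate the size of a smallest successful unweighted coalition within an additive error of two, which is optimal unless P = NP. Finally, we classify the weighted and unweighted problems under every combination of constant bounds on the numbers of candidates, sincere voters, and manipulators. In particular, three candidates and two sincere voters suffice for weighted hardness.

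## 1 Introduction

In the final of a ballroom tournament, each adjudicator ranks the couples in every dance. The winner of a dance is found by reading these rankings from the top until some couple has appeared on a majority of them. If several couples appear equally often, the sums of their positions are compared. If these agree too, further positions are read. Horn et al. [7] formalized this procedure as the voting system *Skating System Single* (SkS). It differs from Bucklin voting only in its treatment of ties, but this difference matters to colluding adjudicators.

**Example 1.** Three sincere adjudicators cast the votes
$$a\succ b\succ p\succ c\succ d,\qquad b\succ c\succ a\succ d\succ p,\qquad c\succ d\succ b\succ a\succ p.$$
Two further adjudicators favor $p$. They cannot make $p$ the only Bucklin winner: $p$ has no majority before the third position and then holds at most three of the fifteen top-three places. Suppose they vote $p\succ a\succ d\succ b\succ c$ and $p\succ d\succ c\succ a\succ b$. All five couples now reach a majority at the third position, with three votes each. The sums of positions of $p,a,b,c,d$ are $5,6,6,6,7$, so $p$ is the only SkS winner.

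The main manipulation theorem of Horn et al. [7, Theorem 3] states that constructive manipulation by a *weighted* coalition is NP-complete, even for four candidates. They leave the unweighted problem open, both for coalitions and for a single manipulator, and they ask for further differences between SkS and Bucklin voting.

We settle both open problems. For $n$ sincere voters and unboundedly many candidates, unweighted manipulation is NP-complete throughout the range of coalition sizes $2\le k\le n-9$, and it is in P for $k\le1$ and $k\ge n-1$ (Theorem 1). For small coalitions, hardness comes from the sums of positions. For large coalitions, it comes from the positions read afterwards. We then show that two additional unweighted manipulators make the task easy, whereas one does not unless P = NP (Theorem 2). Theorem 3 extends the theorem of Horn et al. to a full classification under constant bounds on the size of the election.

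**Related Work.** The complexity of manipulation was first studied by Bartholdi et al. [2], and for weighted coalitions by Conitzer et al. [4]. Faliszewski et al. [6] showed that constructive manipulation of Bucklin voting is NP-complete with weights and in P without them, adapting an algorithm of Xia et al. [9]. Our algorithms build on their counting argument. Our weighted reduction adapts the Partition reduction for veto voting [4].

Davies et al. [5] and Betzler et al. [3] derived the hardness of Borda manipulation by two voters from a problem of Yu et al. [10]. Our reduction for small coalitions uses the same problem and their idea of leaving no slack in the total score. Our reduction for large coalitions starts from an interval selection problem of the kind studied by Arkin et al. [1]. Approximating the number of manipulators goes back to Zuckerman et al. [11].

## 2 Preliminaries

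Let $[m]=\{1,\dots,m\}$. An election consists of $m$ candidates and a nonempty list of votes, each a linear order of the candidates. Votes have positive integer weights, all equal to one in the unweighted case. (Votes of weight zero can be discarded.) For total weight $W$, the majority threshold is $\mathrm{maj}=\lfloor W/2\rfloor+1$.

Let $\mathrm{score}^j(c)$ be the weight of the votes that rank $c$ among their first $j$ positions. Let $\mathrm{sum\_pos}^j(c)$ be the weighted sum of the positions of $c$ in these votes.

**Definition 1 (SkS [7]).** Start at the first stage $j$ at which $\mathrm{score}^j(c)\ge\mathrm{maj}$ for some $c$. Keep the candidates that maximize $\mathrm{score}^j$, and among them those that minimize $\mathrm{sum\_pos}^j$. Repeat this with the remaining candidates at stages $j+1,\dots,m$, always using the positions in the original votes. The candidates left at the end are the *SkS winners*.

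The candidates that survive the very first comparison of scores are the *Bucklin winners*.

> **SkS-Constructive-Coalitional-Weighted-Manipulation (SkS-CCWM)**
>
> **Given:** $m$ candidates, $n$ weighted sincere votes, the weights of $k$ manipulators, and a candidate $p$.
>
> **Question:** Can the manipulators vote so that $p$ is the unique SkS winner?

SkS-CCM is the special case with unit weights, and SkS-CM is the case of SkS-CCM with $k=1$. In the *nonunique-winner model*, $p$ only has to be among the winners. All our results hold in both models. All these problems belong to NP, and they are trivial for $m\le2$.

We call the candidates other than $p$ *rivals*, and we write $\mathrm{score}_V^j$ for scores in the sincere votes alone.

## 3 Winners and Manipulative Votes in SkS

Define the *merit* of $c$ at stage $j$ by
$$A^j(c)=\sum_{i<j}\mathrm{score}^i(c)=j\cdot\mathrm{score}^j(c)-\mathrm{sum\_pos}^j(c).$$
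If $j$ is the first stage at which $c$ has a majority, the *key* of $c$ is
$$\bigl(-j,\ \mathrm{score}^j(c),\ A^j(c),\ \mathrm{score}^{j+1}(c),\ \dots,\ \mathrm{score}^m(c)\bigr).$$

**Lemma 1.** *The SkS winners are the candidates with the lexicographically largest key. Increasing a candidate's scores does not decrease its key.*

*Proof.* Among candidates with equal score, a smaller sum of positions means a larger merit. Since $A^{j+1}=A^j+\mathrm{score}^j$, candidates that survive one stage together have equal merit at the next, so only scores matter from then on (compare [7, Lemma 1]). The second statement follows from the definition of the key. ∎

Moving $p$ to the top of a vote raises no rival's score and lowers none of $p$'s. We therefore always assume that **all manipulators rank $p$ first**. This fixes the first stage $\ell$ at which $p$ has a majority, as well as $s=\mathrm{score}^\ell(p)$ and $A^\ell(p)$.

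If $\ell=1$, then $p$ wins alone, so our algorithms may assume $\ell\ge2$. If $p$ wins, every rival $c$ satisfies
$$\mathrm{score}^{\ell-1}(c)<\mathrm{maj}\quad\text{and}\quad\mathrm{score}^\ell(c)\le s.\tag{1}$$

Until Section 6, all elections are unweighted. We put $h=\lfloor(n+k)/2\rfloor$, so $\mathrm{maj}=h+1$. A *slot* is one position in one vote. The following standard fact (compare [5, Theorem 2]) lets us specify votes by distributing slots.

**Lemma 2.** *Suppose that, for each of the first $r$ positions, exactly $n$ slots are distributed among the candidates, and nobody receives more than $n$ slots in total. Then one can construct $n$ votes realizing this distribution in polynomial time.*

*Proof.* Distribute $n$ slots for each remaining position so that every candidate has exactly $n$ slots. This gives an $n$-regular bipartite multigraph between candidates and positions. By König's theorem, it splits into $n$ perfect matchings, which are the votes. ∎

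A *plan* for a rival $c$ is a nondecreasing function $u_c:[m]\to\{0,\dots,k\}$ with $u_c(1)=0$ and $u_c(m)=k$. It is *safe* if the scores $\mathrm{score}^j_V(c)+u_c(j)$ give a smaller key than that of $p$. In the nonunique-winner model, an equal key is also allowed.

**Lemma 3.** *Given a plan for every rival, the manipulators can vote so that each rival $c$ appears at most $u_c(j)$ times in their first $j$ positions, for all $j$, if and only if*
$$\sum_{c\ne p}u_c(j)\ge k(j-1)\qquad\text{for all }j\in[m].\tag{2}$$
*Such votes can be found in polynomial time. In particular, manipulation is possible if and only if there are safe plans satisfying (2).*

*Proof.* Necessity follows by counting slots. For sufficiency, make $k$ copies of each rival $c$, and label the $i$-th copy with the least $j$ such that $u_c(j)\ge i$. Sort all copies by label and assign them, $k$ at a time, to positions $2,\dots,m$. By (2), no copy gets a position smaller than its label. Now apply Lemma 2. The last statement follows from Lemma 1. ∎

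Condition (1) only puts upper bounds on $u_c(\ell-1)$ and $u_c(\ell)$. If some plan for $c$ satisfies it, then there is a pointwise largest such plan, and this plan is easy to compute.

## 4 Complexity of Unweighted Manipulation in SkS

**Theorem 1.** *The following statements hold in both winner models.*

1. *SkS-CCM is in P on instances with $k\le1$ or $k\ge n-1$. In particular, SkS-CM is in P.*
2. *Let $f:\mathbb N\to\mathbb N$ be computable in time polynomial in $n$, with $2\le f(n)\le n-9$ for all sufficiently large $n$. Then SkS-CCM is NP-complete on instances with $k=f(n)$. In particular, it is NP-complete for every fixed $k\ge2$.*

*Proof of part 1.* The cases $k=0$ and $k>n$ are trivial. If $k=1$, the comparison of a rival with $p$ depends only on that rival's position in the manipulator's vote. We thus look for a perfect matching between the rivals and their admissible positions. This argument also works with weights.

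Let $k\ge2$ and $n\in\{k,k+1\}$. Then $h=k$, so $p$ has score $k$ at every stage before $\ell$, and $A^\ell(p)=k(\ell-1)$. Call a rival *exceptional* if at least $k$ sincere voters rank it first. Since $2k>n$, there is at most one such rival. Any other rival satisfying (1) has merit less than $k(\ell-1)$. Its safe plans are therefore exactly those satisfying (1), and we take the largest, rejecting if there is none.

A safe plan for the exceptional rival is zero before stage $\ell$. From stage $\ell$ on, it is determined as long as the rival's score equals that of $p$. After the first stage at which the rival falls behind, the plan can be raised to $k$. Trying every choice of this stage and of the plan's value there, as well as the plan that never falls behind, leaves $O(km)$ plans. We test safety and (2) for each. ∎

The rest of this section proves part 2 by two reductions that share their first step.

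### 4.1 Creating Ties

Suppose that $k\ge2$ and $h\ge k+3$. Put $D=h^2$ and $\ell=D+1$. The *depth* of a position $j\le\ell$ is $\ell-j$. Thus $A^\ell(c)$ is the total depth of the slots of $c$ in the first $\ell$ positions.

Give $p$ exactly $h+1-k$ sincere slots at position $\ell$ and none before it. Then $p$ first has a majority at stage $\ell$, with
$$s=h+1,\qquad A^\ell(p)=kD.$$

For $0\le a\le2$ and $0\le x\le D$, a *contender of type $(a,x)$* is a rival with the following sincere slots in the first $\ell$ positions:

- one slot at depth $0$;
- one slot at each of $h-a$ distinct depths in $[D]$ whose sum is $kD-x$.

Such depths can be found greedily. Indeed, for $e=h-a$, the sums of $e$ distinct elements of $[D]$ are all the integers from $e(e+1)/2$ to $eD-e(e-1)/2$. Since $k<e\le h$, this range contains $[D,kD]$.

A contender of type $(a,x)$ ties with $p$ in score and merit at stage $\ell$ exactly when the manipulators give it $a$ slots of total depth $x$ in the first $\ell$ positions. It then has no majority before stage $\ell$.

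With at most $h-1$ contenders, we have used at most $2h-k\le n$ sincere slots at any position.

### 4.2 Small Coalitions

The following problem is NP-complete [10]; see also [5, Definition 1], where the permutations range over $[L]$ instead.

> **Permutation-Sum**
>
> **Given:** Integers $x_1,\dots,x_L\in\{0,\dots,2L-2\}$ with sum $L(L-1)$.
>
> **Question:** Are there bijections $\pi,\pi':[L]\to\{0,\dots,L-1\}$ with $\pi(i)+\pi'(i)=x_i$ for all $i$?

Appending the target $2L$ increases $L$ by one and preserves the answer. We may thus assume that $L$ exceeds any given constant.

**Lemma 4.** *Given a Permutation-Sum instance with $L\ge2$ and integers $k\ge2$ and $n\ge10kL$, one can construct in time polynomial in $n$ an SkS-CCM instance with $n$ sincere voters and $k$ manipulators such that the following holds. For a yes-instance, $p$ can be made the unique winner. For a no-instance, $p$ cannot be made a winner.*

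*Proof.* We have $h\ge5kL$ and $2h-k\le n\le2h$. Use Section 4.1 with one contender of type $(2,x_i)$ for each $i\in[L]$, and $k-2$ contenders of type $(1,d)$ for each $d\in\{0,\dots,L-1\}$. Summing over all $(k-1)L$ contenders gives
$$\sum a=kL,\qquad\sum x=kL(L-1)/2.\tag{3}$$

Split the vacant sincere slots of depth greater than $kh$ into sets of size $h$, leaving fewer than $h$ over. Give each set to a new candidate, called a *blocker*. Each blocker has merit greater than $kh^2=kD$. There is at least one blocker, because depth $D$ has at least $n-kL\ge h$ vacancies.

At most $n(kh+1)+h\le2kh^2+3h$ slots in the first $\ell$ positions are still vacant. Distribute them among $D-L$ *dummies*, giving each at most $h-k$. This is possible since $(D-L)(h-k)\ge9kh^2/2$.

At position $\ell+1$, give $k+1$ slots to $p$ and the others to distinct dummies. Nobody has more than $n$ slots, so Lemma 2 supplies the sincere votes.

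Suppose that $\pi$ and $\pi'$ exist. Every manipulator ranks $p$ first and the dummies next, which leaves depths $L-1,\dots,0$ free. The first two manipulators place the contender for $x_i$ at depths $\pi(i)$ and $\pi'(i)$, respectively. The others place each contender of type $(1,d)$ once at depth $d$. Blockers and dummies have no majority at stage $\ell$, and all contenders tie with $p$. At stage $\ell+1$, candidate $p$ has score $h+k+2$ and every contender has at most $h+k+1$. So $p$ wins alone.

Conversely, suppose that $p$ is made a winner. Consider the $kD$ manipulative slots at positions $2,\dots,\ell$. A blocker with one of these slots would beat $p$. The dummies take at most $k(D-L)$ of them, and a contender of type $(a,x)$ takes at most $a$. By (3), every contender takes exactly $a$. Its slots must then have total depth at most $x$.

Any $kL$ of these slots have total depth at least $kL(L-1)/2$, with equality only for the slots at depths $0,\dots,L-1$. By (3), the contenders occupy exactly these slots, and each has total depth exactly $x$. The contenders with $a=1$ therefore leave two slots at each of these depths. Those slots form a $2$-regular bipartite multigraph between the depths and the contenders with $a=2$. Splitting it into two perfect matchings gives $\pi$ and $\pi'$. ∎

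### 4.3 Large Coalitions

Every rival that ties with $p$ needs a slot at position $\ell$. The preceding reduction uses about $kL$ such rivals, so it cannot work when $k$ is comparable to $n$. We use a different source problem.

> **Interval-Choice**
>
> **Given:** An integer $M$ in unary and $q\ge1$ pairs of nonempty integer intervals $I_i=[\alpha_i,\beta_i)$ and $J_i=[\gamma_i,\delta_i)$ contained in $[M]$.
>
> **Question:** Can one choose one interval from each pair so that the chosen intervals cover $[M]$?

We assume that $\beta_i\le\delta_i$ and that some interval contains $1$. The next lemma is in the spirit of [1]; we include a proof for completeness.

**Lemma 5.** *Interval-Choice is NP-hard.*

*Proof.* Take a CNF formula, and add the clause $x\vee\neg x$ for every variable $x$. Create a point for each clause and for each occurrence of a literal. Order the points so that the occurrences of each literal form an interval, its *block*. For each variable, create a pair consisting of the blocks of its two literals. For each occurrence, create a pair consisting of its own point and the point of its clause.

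Given a satisfying assignment, choose the blocks of the true literals. Let true occurrences cover their clauses and false occurrences cover themselves.

Conversely, given a cover, make a literal true if its block is chosen from its variable's pair. Every clause point is covered by the pair of some occurrence. The point of that occurrence must then be covered by its block, so the clause is satisfied. ∎

For an Interval-Choice instance, put
$$Q=3q+1,\qquad Z=Q+M+1,\qquad\Gamma=100Z^2,\qquad\Gamma_r=\Gamma+2r\quad(0\le r\le Z).$$

**Lemma 6.** *Given an Interval-Choice instance and integers with $\Gamma^3\le k\le n-9$, one can construct in time polynomial in $n$ an SkS-CCM instance with $n$ sincere voters and $k$ manipulators such that the following holds. For a yes-instance, $p$ can be made the unique winner. For a no-instance, $p$ cannot be made a winner.*

The idea is to let $k$ rivals tie with $p$ at stage $\ell$ and to force the manipulators to fill their last $k$ positions with them. Once one of these rivals has fallen behind $p$, it can be placed freely. But making it fall behind withholds a slot that another rival must take. We arrange $Z$ rounds, in each of which only a prescribed number of rivals can be disposed of in this way. The choices made in these rounds encode a cover.

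*Proof.* We use a set $G$ of $k$ contenders of type $(0,0)$. It is partitioned into *selectors* $X$, *batches* $B_1,\dots,B_Z$, and *tuners* $Y$. The selectors encode the instance, and the batches and tuners make the slot counts exact. We write $B_{<r}$, $B_{\le r}$, and $B_{>r}$ for the corresponding unions of batches.

Each $c\in G\setminus B_{<r}$ has a *lag* $\sigma_r(c)\in\{0,\dots,4\}$ in round $r$, with $\sigma_0(c)=0$. We write $\sigma_r(S)=\sum_{c\in S}\sigma_r(c)$.

**Selectors.** For each $i\in[q]$, group $i$ consists of four selectors. Each has an *endpoint* $\varepsilon$ and a *value* $w$:
$$(\varepsilon,w)=(\alpha_i,0),\quad(\beta_i,1),\quad(\gamma_i,1),\quad(\delta_i,2).$$
Its lags are as follows.

| Round | $1\le r<2i$ | $r=2i$ | $2i<r\le Q-i$ | $Q-i<r\le Q+\varepsilon$ | $r>Q+\varepsilon$ |
|---|---|---|---|---|---|
| $\sigma_r$ | $\min(w,1)$ | $w$ | $2$ | $3$ | $4$ |

Let $\lambda(j)$ be the number of the $2q$ intervals whose left endpoint is at most $j$. Let $\mu(j)$ be the number of selectors whose endpoint is less than $j$. Define $\nu_r,\theta_r,\theta'_r$ by the next table, where $\nu_0=\theta'_0=0$ and $\rho_r=\nu_r-\nu_{r-1}$.

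| Round | $\nu_r$ | $\theta_r$ | $\theta'_r$ |
|---|---|---|---|
| $1\le r\le2q+1$ | $2\lfloor r/2\rfloor$ | $2\nu_{r-1}$ | $\theta_r+\rho_r$ |
| $r=2q+1+j,\ j\in[q]$ | $2q$ | $4q+2j$ | $\theta_r$ |
| $r=Q+j,\ j\in[M+1]$ | $2q+\lambda(j)-1$ | $3\nu_{r-1}+\mu(j)$ | $\theta_r+3\rho_r$ |

Here $\nu_r$ is the number of selectors meant to have fallen behind by the end of round $r$. We have $0\le\rho_r\le\nu_r\le4q$ and $0\le\theta_r\le\theta_r'\le16q$.

**Batches.** Put $b_1=\Gamma/2-2Z$ and $b_r=1$ for $r\ge2$. Let
$$\eta_r=\rho_r(\Gamma_r-1)-\theta'_r+\theta_r,$$
so that $0\le\eta_r\le\Gamma^2$ and $\eta_1=0$.

Divide $b_rk-\eta_r$ by $\Gamma_{r-1}$ with remainder, and let $|B_r|$ be the quotient. Then $|B_r|\ge b_r\Gamma^2/4$, which exceeds both $b_r$ and the remainder. Members of $B_r$ have lag $0$ before round $r$. In round $r$, as many members as the remainder have lag $1$, and the others have lag $2$. Hence
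$$\sum_{c\in B_r}(\Gamma_r-\sigma_r(c))=b_rk-\eta_r.\tag{4}$$

**Tuners.** Put $\kappa=k/\Gamma\ge\Gamma^2$. We have $|B_1|=\lfloor k/2-2Z\kappa\rfloor$ and $|B_r|\le\kappa$ for $r\ge2$. Since $|Y|=k-4q-|B_{\le Z}|$, it follows that
$$|Y|\ge k/2+Z\kappa,\qquad|Y|+|B_{>1}|\le k/2+2Z\kappa.\tag{5}$$
Define
$$\xi_r=\sum_{c\in X\cup B_r}\bigl(2-\sigma_r(c)+\sigma_{r-1}(c)\bigr)-2\nu_{r-1}+\theta_r-\theta'_{r-1}-\rho_r,$$
$$y_r=2|Y|+2|B_{>r}|-k+\xi_r.$$
The selectors contribute between $0$ and $8q$ to the sum in $\xi_r$, and $B_r$ contributes the remainder of the division above. Thus $|\xi_r|\le\Gamma_{r-1}+28q\le2\Gamma$. By (5), $0\le y_r\le5Z\kappa$, so $\sum_ry_r\le k/20\le|Y|$.

In round $r$, let $y_r$ previously unused tuners change their lag from $0$ to $1$. Tuners have no other changes of lag.

**Timing.** Define
$$F_r(\nu,\theta)=k|B_{<r}|+\sum_{c\in G\setminus B_{<r}}(\Gamma_r-\sigma_r(c))+\nu(k-\Gamma_r)+\theta.$$
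Define $F'_r(\nu,\theta)$ in the same way with $B_{\le r}$ in place of $B_{<r}$. In particular, $F'_0(0,0)=k\Gamma$. The choice of $y_r$ and equation (4) give, respectively,
$$F_r(\nu_{r-1},\theta_r)-\rho_r=F'_{r-1}(\nu_{r-1},\theta'_{r-1})+k,$$
$$F'_r(\nu_r,\theta'_r)=F_r(\nu_{r-1},\theta_r)-\rho_r+k(|B_r|-b_r+\rho_r).$$

Set $t_1=\Gamma+1$ and $t_{r+1}=t_r+|B_r|-b_r+\rho_r+1$. Then $t_{r+1}\ge t_r+2$, and by induction
$$F_r(\nu_{r-1},\theta_r)=kt_r+\rho_r,\qquad F'_r(\nu_r,\theta'_r)=k(t_{r+1}-1).\tag{6}$$
Put $R=t_{Z+1}$. By (5), $R\le\Gamma+1+k-|Y|\le k/2-1$.

**The election.** Since $n-k\ge9$, we have $h\ge k+4$ and $n\ge h+5$. Put $o=\ell n+1$. The candidates are $p$, the members of $G$, and $o-1$ dummies, so $m=o+k$. We refer to position $o+t$ as *time* $t$. In addition to the slots from Section 4.1, distribute the following sincere slots.

- Candidate $p$ gets one slot at each time $1,\dots,\Gamma$, two at each time $t_1,\dots,t_Z$, and three at time $R$.
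- Each $c\in X\cup Y$ gets $\sigma_r(c)-\sigma_{r-1}(c)$ slots at time $t_r$, for every $r\in[Z]$.
- Each $c\in B_r$ gets $\sigma_r(c)-1$ slots at time $t_r$ and one slot at time $t_r+1$.

At any time, at most $2+8q+k/20+k/2\le n$ slots are used. Each member of $G$ has at most $h+5\le n$ slots, and $p$ has $h+1-k+\Gamma_Z+3\le n$.

Give the vacant slots in the first $\ell$ positions to distinct dummies. Distribute the other vacancies up to position $o+R$ among the dummies so that no dummy has more than $n$ slots. This is possible because the total number of vacancies up to that position is at most
$$(o+R)n-k(h+1)\le(o+R-k/2)n\le(o-1)n.$$
Lemma 2 now supplies the sincere votes.

Write $v_c(t)$ for the number of manipulative slots of $c\in G$ up to time $t$, or for $u_c(o+t)$ when describing a plan. The values of $v_c(t)$ at which $c$ has the same score as $p$ are:

- $t$, for $0\le t\le\Gamma$;
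- $\Gamma_r-\sigma_r(c)$, for $t_r\le t<t_{r+1}$ and $c\notin B_{\le r}$;
- $\Gamma_r-\sigma_r(c)+1$ at time $t_r$, and $\Gamma_r-\sigma_r(c)$ at time $t_r+1$, for $c\in B_r$.

**From a manipulation to a cover.** Suppose that $p$ is made a winner. A member of $G$ with a manipulative slot at a position at most $o$ would beat $p$. Thus all members of $G$ tie with $p$ through stage $o$. As only $o$ candidates lie outside $G$,
$$\sum_{c\in G}v_c(t)\ge kt\qquad\text{for all }t\in[k].\tag{7}$$

Say that $c\in G$ is *released* at the first time its score is smaller than that of $p$. Until then the two scores are equal, because $p$ is a winner. A release can occur only at a time when $p$ has a slot. There is no release up to time $\Gamma$: at the first one, we would have $v_c(t)\le t$ for all $c\in G$, with one strict inequality, contradicting (7).

Let $S_r$ be the set of members of $G\setminus B_{\le r}$ released by time $t_r$, and let $S_0=\emptyset$. Every $c\in G\setminus(S_{r-1}\cup B_{<r})$ satisfies
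$$v_c(t_r)\le\Gamma_r-\sigma_r(c),$$
with strict inequality if $c\in S_r$. For $c\in B_r$, this holds because a larger value would let $c$ beat $p$ by time $t_r+1$. Bound the terms of all other members of $G$ by $k$. Applying (7) at time $t_r$, and similarly at time $t_{r+1}-1$, gives
$$kt_r\le F_r\bigl(|S_{r-1}|,\sigma_r(S_{r-1})\bigr)-|S_r\setminus S_{r-1}|,\qquad k(t_{r+1}-1)\le F'_r\bigl(|S_r|,\sigma_r(S_r)\bigr).\tag{8}$$

*Claim.* If $|S_{r-1}|=\nu_{r-1}$ and $\sigma_r(S_{r-1})\le\theta_r$, then
$$S_{r-1}\subseteq S_r,\qquad|S_r|=\nu_r,\qquad\sigma_r(S_{r-1})=\theta_r,\qquad\sigma_r(S_r)\ge\theta'_r.\tag{9}$$

Indeed, (6) and (8) give
$$|S_r\setminus S_{r-1}|\le\rho_r+\sigma_r(S_{r-1})-\theta_r\le\rho_r,$$
$$(|S_r|-\nu_r)(k-\Gamma_r)+\sigma_r(S_r)\ge\theta'_r.$$
If $|S_r|<\nu_r$, then $\sigma_r(S_r)\le16q<k-\Gamma_r$, contradicting the second line. So $|S_r|\ge\nu_{r-1}+\rho_r$. This forces $S_{r-1}\subseteq S_r$ and equality throughout the first line. The second line then gives the last statement of (9), proving the claim.

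We apply the claim to the rounds in order.

*Rounds $r\le2q+1$.* All lags are at most $2$ and $\theta_r=2\nu_{r-1}$, so (9) holds by induction. For $r=2i+1$, it shows that every member of $S_{2i}$ has lag $2$ in that round and lies outside $B_{2i+1}$. Hence $S_{2i}$ consists of $2i$ selectors from the first $i$ groups.

*Rounds $r=2q+1+j$ with $j\in[q]$.* By induction, $S_{r-1}=S_{2q}$. Its total lag is $4q$ plus the number of its members in the last $j$ groups. This number is at most $2j$, since $S_{2(q-j)}\subseteq S_{2q}$. The claim therefore applies and shows that the number is exactly $2j$.

Consequently, $S_{2q}$ contains exactly two selectors from each group, and those from group $i$ were released in round $2i$. By the last inequality of (9) for that round, their values sum to at least $2$. Call the other two selectors of the group *kept*. Their endpoints form one of the pairs
$$(\beta_i,\gamma_i),\qquad(\alpha_i,\delta_i),\qquad(\alpha_i,\gamma_i),\qquad(\alpha_i,\beta_i).$$
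Choose $I_i$ in the first case and $J_i$ in the other three.

*Rounds $r=Q+j$ with $j\in[M+1]$.* Exactly $\mu(j)$ candidates have lag $4$, and all others have lag at most $3$. So the claim applies again by induction. The equality $\sigma_r(S_{r-1})=\theta_r$ shows that $S_{r-1}$ contains every selector with endpoint less than $j$. Thus, for every $j\in[M]$, the number $K(j)$ of kept selectors with endpoint at most $j$ satisfies
$$K(j)\le\nu_{Q+j}-2q=\lambda(j)-1.\tag{10}$$

Since $\beta_i,\gamma_i\le\delta_i$, group $i$ contributes at least
$$\mathbf 1_{\alpha_i\le j}+\mathbf 1_{\gamma_i\le j}-\mathbf 1_{j\text{ lies in the interval chosen from pair }i}\tag{11}$$
to $K(j)$, with equality in the first two of the four cases. Summing over $i$ and comparing with (10) shows that some chosen interval contains $j$.

**From a cover to a manipulation.** Given a cover, we build sets of selectors $\emptyset=S_0\subseteq\dots\subseteq S_Z$.

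- In round $2i$, add the $\alpha_i$- and $\delta_i$-selectors if $I_i$ is chosen, and the $\beta_i$- and $\gamma_i$-selectors otherwise.
- In each round $r>Q$, add the $\rho_r$ remaining selectors with the smallest endpoints.

The count (11) is now exact, so (10) holds. Hence $S_{Q+j}$ contains all selectors with endpoint at most $j$, for each $j\in[M]$. The two tables then give
$$|S_r|=\nu_r,\qquad\sigma_r(S_{r-1})=\theta_r,\qquad\sigma_r(S_r)=\theta'_r\qquad(r\in[Z]).$$
Moreover, a selector's lag grows by at most one in the round in which it is added.

For $c\in G$, let the plan be zero through position $o$. Afterwards, let it follow the values at which $c$ ties with $p$, until its release time. This time is $t_r$ for $c\in B_r\cup(S_r\setminus S_{r-1})$, and it is $R$ for all remaining members of $G$. At the release time, take one less than the tying value. After that, take $k$.

These functions have values in $\{0,\dots,k\}$. They are nondecreasing, because lags grow by at most two per round, and by at most one when a selector is added. They are safe in the unique-winner model, because every member of $G$ ties with $p$ until it falls behind.

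It remains to check (7).

- For $t\le\Gamma$, it holds with equality.
- At time $t_r$, the sum is $F_r(\nu_{r-1},\theta_r)-\rho_r=kt_r$.
- For $t_r<t<t_{r+1}$, it is $F'_r(\nu_r,\theta'_r)=k(t_{r+1}-1)\ge kt$.
- At time $R$, it grows by at least $2|Y|\ge k$.
- After time $R$, it equals $k^2\ge kt$.

Give each dummy the plan with value $k$ from position $2$ on. This is safe, since its score at stage $\ell$ is at most $k+1\le h$. All plans together satisfy (2), so $p$ can be made the unique winner by Lemma 3. ∎

*Proof of Theorem 1, part 2.* From a CNF formula, compute equivalent instances of Permutation-Sum and Interval-Choice, with parameters $L$ and $\Gamma$. Let $n$ be the larger of $10L\Gamma^3$ and a constant from which the bounds on $f$ hold, and put $k=f(n)$. If $k\le\Gamma^3$, apply Lemma 4. Otherwise, apply Lemma 6. Since $n$ is polynomial in the size of the formula, this is a polynomial-time reduction for both winner models. ∎

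## 5 Approximating the Coalition Size in SkS

Given unweighted sincere votes and a candidate $p$, let OPT be the least number of unweighted manipulators who can succeed in the winner model under consideration. Clearly, $\mathrm{OPT}\le n+1$.

**Theorem 2.** *The following statements hold for unweighted elections in both winner models.*

1. *In polynomial time, one can find at most $\mathrm{OPT}+2$ votes whose addition makes $p$ the unique SkS winner.*
2. *For every fixed $k\ge2$, it is NP-hard to distinguish $\mathrm{OPT}=k$ from $\mathrm{OPT}\ge k+2$.*

*Consequently, unless P = NP, the best additive error and the best approximation ratio achievable in polynomial time both equal two.*

*Proof.* 1. We run the following procedure for $k=0,\dots,n+1$ and return the first list of votes that makes $p$ win alone. It suffices to show that the procedure succeeds for $k=\mathrm{OPT}$. We may assume $\ell\ge2$.

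Apply Lemma 3 to the largest plans satisfying (1). This finds $k$ votes for which (1) holds, because a successful manipulation exists. Nobody has a majority at stage $\ell-1$. Hence $(n+k)(\ell-1)\le mh$, which implies $2(\ell-1)\le m$.

Consider the pairs $(\mathrm{score}^\ell(c),A^\ell(c))$ of the rivals. Their sum is the same for all manipulations with $k$ votes that rank $p$ first. In a successful one, every pair is lexicographically at most $(s,A^\ell(p))$. The lexicographic order is compatible with addition, so for our votes, too, some rival $c$ has a pair that is at most $(s,A^\ell(p))$.

Add two votes with $p$ first and $c$ at position $\ell$. Fill their positions $2,\dots,\ell-1$ with $2(\ell-2)\le m-2$ distinct other rivals, and complete the votes arbitrarily.

The majority threshold rises by one, so still no rival has a majority before stage $\ell$. If $p$ now has one, it wins alone. Otherwise, $p$ has a majority at stage $\ell$ with score $s+2$, and all rivals other than $c$ have score at most $s+1$. Candidate $c$ gains the same score as $p$ but no merit, while $p$ gains merit $2(\ell-1)>0$. Again, $p$ wins alone.

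2. Use Lemma 4 with $L>k+1$ and with $n\in\{10kL,10kL+1\}$ chosen so that $n+k=2h$. It suffices to show that, in the resulting election, coalitions of size $k'<k$ or $k'=k+1$ always fail.

If $k'<k$, the threshold is at most $h$, so a blocker has a majority at stage $D$. At that stage, $p$ has only $k'<n$ votes, which is not a majority.

If $k'=k+1$, the threshold is still $h+1$, and $p$ has no majority at stage $D$. For $p$ to win, no rival may have one either. In the manipulators' first $D$ positions, blockers can therefore take no slots, and the contenders can take at most $kL$. The dummies and $p$ take at most $(k+1)(D-L+1)$. Filling all $(k+1)D$ slots thus requires $(k+1)(L-1)\le kL$, contradicting $L>k+1$.

Finally, instances with $\mathrm{OPT}\le1$ can be solved exactly by Theorem 1. For all others, $\mathrm{OPT}+2\le2\,\mathrm{OPT}$. Part 2 with $k=2$ gives the matching lower bound on the ratio. ∎

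## 6 Complexity of Weighted Manipulation in SkS

We can now determine exactly which constant bounds make constructive manipulation easy.

**Theorem 3.** *Fix $\bar m,\bar n,\bar k\in\{1,2,\dots\}\cup\{\infty\}$, and consider instances with at most $\bar m$ candidates, $\bar n$ sincere voters, and $\bar k$ manipulators. In both winner models, SkS-CCWM is NP-complete if*

- *(a) $\bar m=\bar n=\infty$ and $\bar k\ge2$, or*
- *(b) $\bar m\ge3$, $\bar n\ge2$, and $\bar k=\infty$,*

*and it is in P otherwise. SkS-CCM is NP-complete in case (a) and in P otherwise.*

*Proof.* Case (a) follows from Theorem 1.

**Hardness in case (b).** We reduce from the NP-complete problem Partition [8]: given positive integers $a_1,\dots,a_r$ with sum $2K$, is there a sublist with sum $K$?

Take the sincere votes $a\succ b\succ p$ with weight $6K-1$ and $b\succ p\succ a$ with weight $4K$. The manipulators have weights $2a_1,\dots,2a_r$ and $4K$. The threshold is $9K$. Nobody reaches it at stage 1, and $p$ reaches it at stage 2. At that stage, a higher score means a smaller weight of last places.

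Let $z_a$ and $z_b$ be the total weights of the manipulators who rank $a$ and $b$ last. Both are even, and $z_a+z_b=8K$. The last-place weights of $p,a,b$ are $6K-1$, $4K+z_a$, and $z_b$. By parity, $p$ ties with no rival. It wins exactly if $z_a\ge2K$ and $z_b\ge6K$, that is, if $z_a=2K$. This is possible exactly for yes-instances of Partition.

For the algorithms, the case $m\le2$ is trivial, and $k\le1$ was treated in the proof of Theorem 1. Three cases remain.

**At most one sincere voter.** Let $m\ge3$, and let $w$ be the sincere weight. If the coalition's weight differs from $w$, the heavier side decides the election at stage 1. Otherwise, $\ell$ is the position of $p$ in the sincere vote, and we may assume $\ell\ge2$.

No rival that the sincere voter prefers to $p$ may appear before position $\ell$ in a manipulative vote. Hence $m-\ell\ge\ell-2$ is necessary.

It is also sufficient. Let all manipulators fill positions $2,\dots,\ell$ with rivals that the sincere voter ranks below $p$. If they are one rival short, then $m=2\ell-2$ and $\ell\ge3$. In that case they put the sincere voter's second choice at position $\ell$. Its merit is $w(\ell-2)$, which is less than $A^\ell(p)=w(\ell-1)$. In either case, $p$ wins alone.

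**Bounded $m$ and $k$.** Try all lists of manipulative votes.

**Bounded $n$ and $k$.** In a successful manipulation, (1) implies that every rival with score $s$ at stage $\ell$ occupies position $\ell$ in some vote. There are at most $n+k$ such rivals. Try all possibilities for these rivals and their positions in the manipulative votes, and compare their keys with that of $p$.

Every other rival needs $\mathrm{score}^{\ell-1}<\mathrm{maj}$ and $\mathrm{score}^\ell<s$, and this guarantees that it loses to $p$. These conditions depend only on whether each manipulator ranks it before, at, or after position $\ell$. Process these rivals by dynamic programming, recording how many positions remain free in each of the three parts of each vote. There are at most $(m+1)^{3k}$ states and $3^k$ choices per rival.

Finally, in the unweighted problem we may assume $k\le n$. Bounded $n$ is then covered by the previous case. For bounded $m$, there are at most $(k+1)^{m!}$ multisets of manipulative votes to try. ∎

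## 7 Conclusion and Future Work

| Constructive manipulation of SkS | Horn et al. [7] | This paper |
|---|---|---|
| Weighted | NP-complete for four candidates | NP-complete for three candidates and two sincere voters; full classification under constant bounds (Theorem 3) |
| Unweighted, $k=1$ | open | in P (Theorem 1) |
| Unweighted, $2\le k\le n-9$ | open | NP-complete for every efficiently computable $k=f(n)$ in this range, with $m$ unbounded (Theorem 1) |
| Unweighted, $k\ge n-1$ | not studied | in P (Theorem 1) |
| Smallest unweighted coalition | not studied | additive error two, optimal unless P = NP (Theorem 2) |

The tie-breaking steps of SkS turn a manipulation problem that is easy for Bucklin voting into an NP-complete one, even for coalitions that comprise almost half of the electorate. This protection has limits. Without weights, it disappears when the number of candidates or of sincere voters is bounded, and two additional manipulators overcome it.

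Our results do not settle the seven coalition sizes $k=n-8,\dots,n-2$. The constant nine arises because a contender in Lemma 6 needs up to four sincere slots after reaching its majority. Locating the exact threshold is a natural next step, as is extending the analysis to finals with several dances.
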